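\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mes}{mes}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The price of a finite state in linear tracking]
{The price of a finite state in linear on-line tracking of a smooth regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regression function with Lipschitz $k$-th derivative, or one of its first $k$ derivatives, is tracked on an equidistant design by a linear recursion with $d$ state variables. We let the sample size tend to infinity and compare the best normalized maximal quadratic risk of such recursions with that of all linear on-line estimators. For fixed $k$ and $d\to\infty$, the difference has exact order $d^{-3}$ if $k=0$ and $d^{-2k-3}\log d$ if $k\ge1$. The lower bound allows arbitrary time-varying coefficients, while the upper bound uses constant ones. For $k\ge1$ the two bounds are asymptotically within a factor $1.79$.
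\end{abstract}
\maketitle

\section{Introduction.}

We study on-line estimation of a function $f$ on $[0,1]$ from the observations
\[
X_i=f(t_i)+\sigma\xi_i,\qquad t_i=i/n,\quad i=0,\ldots,n,
\]
where the $\xi_i$ are i.i.d. with mean $0$ and variance $1$. Fix an integer $k\ge0$, put $\beta=k+1$, and let $f$ range over
\[
\Sigma=\Big\{f\in C^k[0,1]:\ |f^{(k)}(t)-f^{(k)}(t')|\le L|t-t'|,\ \ \max_{l\le k}|f^{(l)}(0)|\le1\Big\}.
\]
The bound at $t=0$ only serves to let a recursion forget its initial state. Set
\[
h=n^{-\frac1{2\beta+1}},\qquad \delta=\frac1{nh}=h^{2\beta}.
\]
The minimax quadratic risk for $f^{(j)}$ has order $h^{2(\beta-j)}$ (Stone \cite{St}, Ibragimov and Khasminskii \cite{IK80}). Khasminskii and Liptser \cite{KhL} attain it while storing only $k+1$ numbers. In the variables $z^l=h^l\widehat{f^{(l)}}$, with $z^{k+1}\equiv0$, their estimator is
\begin{equation}\label{KL}
z^l_i=z^l_{i-1}+\delta\big(z^{l+1}_{i-1}+q_l(X_i-z^0_{i-1})\big),\qquad l=0,\ldots,k.
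\end{equation}

Goldentayer and Liptser \cite{GL} turn to the constant in front of the rate. They read \eqref{KL} as a Kalman filter and minimize a cost function over a one-parameter family of Kalman gains. Their method invites two extensions. A richer stochastic model for $f$ gives a Kalman filter with more states, and the gain may vary in time. We ask how much any such extension can achieve.

Without a restriction on memory, the best constant $R_\infty$ of a linear estimator is given by an extremal problem (Ibragimov and Khasminskii \cite{IK85}, Donoho \cite{D}). For $k=0$ the optimal kernel is triangular. For $k=1$, $j=0$ it was found by Zhao \cite{Z} at an interior point and by Gao \cite{G} at a boundary point, which is the on-line case. It is a spline with infinitely many knots, like the trajectory in Fuller's control problem \cite{F}, \cite{ZB}. Direct use of these kernels requires storing about $nh$ observations.

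Let $R_d$ be the best constant, as $n\to\infty$, for linear recursions with $d$ states. Our result (Theorem \ref{main}) can be summarized as follows.
\begin{quote}
{\it Fix $k$, $j\le k$, $L$ and $\sigma$. Then $R_d>R_\infty$ for every $d$, and as $d\to\infty$
\[
R_d-R_\infty\asymp
\begin{cases}
d^{-3},&k=0,\\
d^{-2k-3}\log d,&k\ge1.
\end{cases}
\]
This holds both for arbitrary deterministic time-varying coefficients and for constant ones.}
\end{quote}
The logarithm counts the knots of the optimal kernel that $d$ states can resolve. For $k\ge1$ our constants determine the number of states needed for a small excess risk to within ten percent.

The closest work we know on the approximation side is by Glover, Lam and Partington \cite{GLP1}, \cite{GLP2}. They found the decay of Hankel singular values and optimal rates of rational approximation for delay systems. For spline kernels with finitely many knots these are pure powers of $d$. Fran\c{c}ois, Orvieto and Bach \cite{FOB} approximate a pure delay by a recursion with equally damped, equally spaced frequencies, and we use the same arrangement of poles. Bounding the rank of a Hankel matrix by the state dimension is classical; Song \cite{So} applies it to forecasting risk. Our problem differs from these in two ways. The kernel has infinitely many knots, and the maximal bias is an $L_1$ norm, so that the risk is not a quadratic functional of the kernel.

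\section{The best cost with $d$ states}

\subsection{Preliminaries}
From now on $k$, $j\in\{0,\ldots,k\}$, $L>0$ and $\sigma>0$ are fixed. The \emph{cost} of estimators $\widehat f_i$ of $f^{(j)}(t_i)$ is
\begin{equation}\label{cost}
\varlimsup_{n\to\infty}\ \max_{1/2\le t_i\le1}\ \sup_{f\in\Sigma}\
h^{2(j-\beta)}E\big(\widehat f_i-f^{(j)}(t_i)\big)^2 .
\end{equation}
The first half of the interval is left out to exclude the boundary layer.

A \emph{tracker with $d$ states} is an estimator
\[
z_i=F_iz_{i-1}+\mathfrak b_iX_i\in\mathbb R^d,\quad z_{-1}=0,\qquad
\widehat f_i=\mathfrak c_i^*z_i+v_i,
\]
whose coefficients are deterministic and depend on $i$ and $n$ in any way. Every Kalman filter with a $d$-dimensional state is of this form. A tracker is \emph{stationary} if
\begin{equation}\label{stat}
z_i=z_{i-1}+\delta(Az_{i-1}+\mathfrak bX_i),\qquad \widehat f_i=h^{-j}\mathfrak c^*z_i,
\end{equation}
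where $A,\mathfrak b,\mathfrak c$ do not depend on $i,n$ and the eigenvalues of $A$ have negative real parts. An example with $d=k+1$ is \eqref{KL} with a stable gain. Let $R_d$ and $R^\circ_d$ be the infima of \eqref{cost} over all trackers and over stationary trackers with $d$ states. Thus $R_d\le R_d^\circ$.

Let $\mathcal B$ be the set of real functions $B\in H^\beta(0,\infty)\cap L_1(0,\infty)$ with
\[
B^{(k-j)}(0)=-1,\qquad B^{(l)}(0)=0\quad(0\le l\le k,\ l\ne k-j).
\]
Define
\[
R(B)=\sigma^2\|B^{(\beta)}\|_2^2+L^2\|B\|_1^2,\qquad R_\infty=\inf_{\mathcal B}R.
\]
By Lemma \ref{kernel} below there is a unique minimizer $B$, and its support is a finite interval $[0,T]$. Put
\[
K=B^{(\beta)},\qquad \lambda=\frac{L^2\|B\|_1}{\sigma^2},\qquad
\Lambda=\frac{4\sigma^2\lambda^2T^{2\beta+1}}{(2\beta+1)\pi^{2\beta+2}}.
\]
For $k\ge1$ the function $B$ changes sign at points $s_1<s_2<\cdots$ that tend to $T$ geometrically. These are the knots of the optimal kernel $K$. Set
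\[
x_\nu=T-s_\nu,\qquad N(\Omega)=\#\{\nu:\ x_\nu\ge1/\Omega\}.
\]

\subsection{Explicit bounds}

\begin{theorem}\label{main}
{\rm(a)} $R_\infty$ is the infimum of \eqref{cost} over all estimators $\widehat f_i$ that are affine in $X_0,\ldots,X_i$. For every $d$ we have $R_d>R_\infty$.

{\rm(b)} If $k=0$, then $R_d-R_\infty\asymp R^\circ_d-R_\infty\asymp d^{-3}$ as $d\to\infty$.

{\rm(c)} If $k\ge1$, then $N(d)\asymp\log d$ and
\[
\gamma_k\le\varliminf_{d\to\infty}\frac{R_d-R_\infty}{\Lambda N(d)\,d^{-2k-3}}
\le\varlimsup_{d\to\infty}\frac{R^\circ_d-R_\infty}{\Lambda N(d)\,d^{-2k-3}}\le1,
\]
where $\gamma_k=\Gamma\big(1+\frac1{2k+4}\big)^{2k+4}$.
\end{theorem}

The lower bounds are proved in Section \ref{lower} and the upper bounds in Section \ref{upper}. If $Z$ is a standard exponential variable and $r=2k+4$, Jensen's inequality gives
\[
\gamma_k=(EZ^{1/r})^r\ge e^{E\log Z}=0.5614\ldots
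\]
For $k=1$ the value is $\gamma_1=0.6375\ldots$.

\begin{corollary}
Let $k\ge1$. Let $d(\eps)$ and $d^\circ(\eps)$ be the least $d$ with $R_d\le R_\infty+\eps$ and with $R^\circ_d\le R_\infty+\eps$. As $\eps\to0$, both have order $(\eps^{-1}\log\eps^{-1})^{1/(2k+3)}$, and
\[
\varlimsup_{\eps\to0}\frac{d^\circ(\eps)}{d(\eps)}\le\gamma_k^{-1/(2k+3)}<1.1 .
\]
\end{corollary}

Indeed, both numbers tend to infinity by (a). It remains to invert (c), noting that $N(d')\sim N(d)$ when $d'\asymp d$ (see \eqref{N}). So time variation saves less than a tenth of the states in the limit.

\begin{remark}
One may estimate $f,\ldots,f^{(k)}$ from a common state and add up their costs \eqref{cost}, each with its own supremum. The excess has the same order. The lower bound applies to each term, and for the upper bound each derivative gets $\lfloor d/\beta\rfloor$ states.
\end{remark}

\subsection{Example 1}
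For $k=0$ we have $B(s)=-(1-s/T)_+^2$ with $T^3=6\sigma^2/L^2$, and $R_\infty=(4\sigma^4L^2/3)^{1/3}$. The tuned filter of \cite{GL} has cost $\frac34\,3^{1/3}R_\infty\approx1.082R_\infty$. Theorem \ref{main} says that $d$ states reduce this gap to order $d^{-3}$ and no further.

\subsection{Example 2}
Let $k=1$, $j=0$. The kernel of \cite{G} is self-similar: $x_\nu=T\mu^\nu$, where $\mu=0.24212\ldots$ is Fuller's ratio, a root of $\mu^4-3\mu^3-4\mu^2-3\mu+1$. Put $a_l=(1-\mu^l)/(1+\mu^l)$. Integration of equation \eqref{EL} below gives
\[
\lambda T^3=\frac6{3a_1-3a_2+a_3}\approx44.54,\qquad
TK(0)=\lambda T^3\,\frac{2a_1-a_2}2\approx7.372 .
\]
Since $R_\infty=\sigma^2K(0)$ by \eqref{tau}, we get $\Lambda\approx0.2239R_\infty$. Hence for all large $d$
\[
0.100\,\frac{\log d}{d^5}\le\frac{R_d}{R_\infty}-1\le\frac{R^\circ_d}{R_\infty}-1\le0.158\,\frac{\log d}{d^5}.
\]
Here $R_\infty\approx1.745\,\sigma^{8/5}L^{2/5}$. The Kalman gains of \cite{GL} correspond to the functions $B_a(s)=-a^{-1}e^{-as}\sin as$, and the best of them has cost $\approx1.790\,\sigma^{8/5}L^{2/5}$.

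\begin{remark}
In \cite{GL} the bias is evaluated for $f^{(\beta)}\equiv\pm L$. This gives $L|\int B_a|$, whereas the supremum in \eqref{cost} gives $L\|B_a\|_1$, which is larger by the factor $\coth(\pi/2)$. All our costs refer to the supremum.
\end{remark}

\section{Error analysis}

\subsection{Notation}
The letters $c,C$ denote positive constants that may change from line to line. We write $\widehat g(\omega)=\int g(s)e^{-\ii\omega s}ds$. We fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. An \emph{exponential polynomial of order $d$} is a real solution of a linear homogeneous differential equation of order $d$ with real constant coefficients whose characteristic roots have negative real parts.

\subsection{Normalized bias and variance}
Let $\widetilde B\in\mathcal B$ decay exponentially together with its derivatives up to order $\beta$, and let $g^{(\beta)}$ be bounded. Integration by parts gives
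\begin{equation}\label{parts}
\int_0^\infty\widetilde B^{(\beta)}g=(-1)^jg^{(j)}(0)+(-1)^\beta\int_0^\infty\widetilde Bg^{(\beta)} .
\end{equation}

\begin{lemma}\label{real}
If $\widetilde B\in\mathcal B$ is an exponential polynomial of order $d$, then some stationary tracker with $d$ states has cost $R(\widetilde B)$.
\end{lemma}

\begin{proof}
With $A$ the companion matrix of the differential equation, we can write $\widetilde K(s):=\widetilde B^{(\beta)}(s)=\mathfrak c^*e^{As}\mathfrak b$. Then \eqref{stat} gives
\[
\widehat f_i=h^{-j}\delta\sum_{m=0}^iw(m)X_{i-m},\qquad w(m)=\mathfrak c^*(I+\delta A)^m\mathfrak b .
\]
For small $\delta$ we have $|w(m)-\widetilde K(s)|\le C\delta e^{-cs}$ when $m\delta\le s\le(m+1)\delta$. As $i\delta\ge1/(2h)$, the normalized variance $\sigma^2\delta\sum_{m\le i}w(m)^2$ tends to $\sigma^2\|\widetilde K\|_2^2$.

Continue $f\in\Sigma$ to $t<0$ by its Taylor polynomial of degree $k$, and put $g(s)=h^{-\beta}f(t_i-hs)$. Then $|g^{(\beta)}|\le L$ and $|g|+|g'|\le Ch^{-\beta}(1+s)^k$. Therefore
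\[
h^{j-\beta}E\widehat f_i=\int_0^\infty\widetilde Kg+O\big(h^{-\beta}(\delta+e^{-c/h})\big),
\]
and the error term tends to zero uniformly. Also $h^{j-\beta}f^{(j)}(t_i)=(-1)^jg^{(j)}(0)$. By \eqref{parts} the normalized bias is $\pm\int\widetilde Bg^{(\beta)}+o(1)$. On $[0,t_i/h]$ the function $g^{(\beta)}$ is restricted only by $|g^{(\beta)}|\le L$, so the maximal bias tends to $L\|\widetilde B\|_1$.
\end{proof}

\subsection{The optimal kernel}
We need the shape of the minimizer for all $k$ and $j$. The proof combines two known devices: an energy argument for compact support (cf. Bernis \cite{Be}) and the Budan--Fourier count of sign changes (cf. Elias \cite{El}).

\begin{lemma}\label{kernel}
$R$ has a unique minimizer $B$ on $\mathcal B$. Put $u=\sign B$, with $\sign0=0$.

{\rm(i)} The support of $B$ is a finite interval $[0,T]$, and the zeros of $B$ in $[0,T)$ are isolated. The derivative $B^{(2\beta-1)}$ is Lipschitz on $[0,\infty)$, and
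\begin{equation}\label{EL}
K^{(\beta)}=B^{(2\beta)}=(-1)^k\lambda u\quad\text{a.e.}
\end{equation}

{\rm(ii)} $\mes\{s\in[0,T]:|B(s)|\le\eta^{2\beta}\}\le C\eta$ for all $\eta>0$.

{\rm(iii)} If $k=0$, then $B(s)=-(1-s/T)^2_+$. If $k\ge1$, then $B$ changes sign infinitely often, and $\mu_1\le x_{\nu+1}/x_\nu\le\mu_2$ for some $0<\mu_1\le\mu_2<1$.
\end{lemma}

\begin{proof}
On any interval $I$ of length one,
\begin{equation}\label{sob}
\max_{l\le k}\sup_I|y^{(l)}|\le C\big(\|y\|_{L_1(I)}+\|y^{(\beta)}\|_{L_2(I)}\big).
\end{equation}
So a minimizing sequence is bounded in $H^\beta$. Weak compactness and Fatou's lemma give a minimizer, and strict convexity gives uniqueness.

(i) The one-sided directional derivatives of $R$ at $B$ are $2\sigma^2$ times those of the convex functional
\[
J(y)=\tfrac12\|y^{(\beta)}\|_2^2+\lambda\|y\|_1 .
\]
Hence $B$ also minimizes $J$ on $\mathcal B$. Variations $\pm\Delta$ with $\Delta\in C_c^\infty(0,\infty)$ give
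\[
\Big|\int K\Delta^{(\beta)}+\lambda\int u\Delta\Big|\le\lambda\int_{\{B=0\}}|\Delta| .
\]
Thus $B^{(2\beta)}$ is bounded, and \eqref{EL} holds where $B\ne0$. On $\{B=0\}$ both sides vanish a.e.

Introduce
\[
J_s=\int_s^\infty\big(\tfrac12K^2+\lambda|B|\big),\qquad
\rho(s)=\max_{l\le k}|B^{(l)}(s)|^{1/(2\beta-l)} .
\]
On $(s,\infty)$, replace $B$ by its Taylor polynomial of degree $k$ at $s$ multiplied by $\chi((\cdot-s)/\rho(s))$, or by zero if $\rho(s)=0$. Minimality gives
\begin{equation}\label{energy}
J_s\le C\rho(s)^{2\beta+1}.
\end{equation}

Suppose $J_s=\ell^{2\beta+1}>0$. One of the first $M$ intervals of length $\ell$ after $s$ contributes at most $J_s/M$ to $J_s$. Applying \eqref{sob} to $\ell^{-2\beta}B(s+\ell\,\cdot)$ shows that $\rho\le CM^{-1/(4\beta)}\ell$ on that interval. For a large fixed $M$, \eqref{energy} then gives $J_{s+M\ell}\le J_s/2$. By iteration $J_{s+C\ell}=0$.

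Let $T$ be the first zero of $s\mapsto J_s$. We have shown that $T-s\le CJ_s^{1/(2\beta+1)}$. By \eqref{energy}, and by integrating \eqref{EL} from $T$,
\begin{equation}\label{two}
\rho(s)\ge c(T-s),\qquad |B^{(l)}(s)|\le\lambda(T-s)^{2\beta-l}
\end{equation}
for $0\le s<T$ and $l<2\beta$. So the zeros in $[0,T)$ have multiplicity at most $k$ and are isolated. For $k=0$ there are none, and \eqref{EL} gives the formula in (iii).

(ii) Let $x=T-s$. By \eqref{two} there is $l\le k$ such that $|B^{(l)}|\ge cx^{2\beta-l}$ on all of $[s,s+cx]$. Suppose $x\ge C\eta$ with $C$ large, and let $m$ be the measure of the part of this interval where $|B|\le\eta^{2\beta}$. If $l=0$, then $m=0$.

If $l\ge1$ and $m>0$, this part contains $l+1$ points at mutual distances at least $m/l$. Their divided difference gives $cx^{2\beta-l}\le C\eta^{2\beta}m^{-l}$. Hence
\[
m\le Cx(\eta/x)^{2\beta/l}\le C\eta^2/x .
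\]
Summing over a geometric progression of values $x\ge C\eta$ proves (ii).

(iii) Let $k\ge1$. Consider any solution $y$ of $y^{(2\beta)}=(-1)^k\lambda\sign y$ whose zeros have multiplicity at most $k$. It is piecewise polynomial of exact degree $2\beta$. Outside a discrete set, none of $y,y',\ldots,y^{(2\beta)}$ vanishes; let $W_y(s)$ be the number of sign changes in this list. We claim that \emph{$W_y$ is nonincreasing and drops at every multiple zero of $y$}.

If $y^{(l)}(s_0)=0$ with $l<2\beta$, then $y^{(l)}$ and $y^{(l+1)}$ have opposite signs just before $s_0$ and equal signs just after. Cut the list into blocks at those $l<2\beta$ for which $y^{(l)}(s_0)\ne0$, with adjacent blocks sharing their endpoint. Let $m$ be the multiplicity of $s_0$ as a zero of $y$. The first block loses $m$ sign changes. Any later block with an interior entry has at least one change before $s_0$ and at most one after. Of the remaining blocks only $(y^{(2\beta-1)},y^{(2\beta)})$ can change. It gains at most one, and only if $m\ge1$. This proves the claim.

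Since $k$ of the initial values of $B$ vanish, $W_B(0+)\le2\beta-k$. So $W_B$ equals a constant $w<2\beta$ near $T$. If $B$ kept its sign near $T$, it would be a multiple of $(T-s)^{2\beta}$ there, and $w$ would equal $2\beta$. Hence the sign changes accumulate at $T$.

Put $y_\nu(s)=x_\nu^{-2\beta}B(T+x_\nu s)$ for $-2\le s\le0$. By \eqref{EL} and \eqref{two}, every subsequence has a further subsequence that converges in $C^{2\beta-1}$ to some $y$. By \eqref{two} again, the zeros of $y$ in $(-2,0)$ have multiplicity at most $k$. So $\sign y_\nu\to\sign y$ a.e., the function $y$ solves the same equation, and $W_y\equiv w$. By the claim, the zeros of $y$ in $(-2,0)$ are simple.

If $x_{\nu+1}/x_\nu\to1$ along a subsequence, Rolle's theorem gives $y$ a multiple zero at $-1$. If $x_{\nu+1}/x_\nu\to0$, then $y$ keeps its sign on $(-1,0)$, so it is a multiple of $s^{2\beta}$ there and $w=2\beta$. Both cases are impossible.
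\end{proof}

For $k\ge1$, part (iii) implies, as $\Omega\to\infty$ and uniformly in $b\ge1$,
\begin{equation}\label{N}
N(\Omega)\asymp\log\Omega,\qquad N(b\Omega)=N(\Omega)+O(1+\log b).
\end{equation}

\subsection{Spectrum of the optimal kernel}
Set $u=0$ on the negative half-line. The next lemma is a variant of the Salem--Zygmund central limit theorem for lacunary sums \cite{SZ}. We prove it because our frequencies are not integers and we also sample on a lattice.

\begin{lemma}\label{clt}
Let $k\ge1$ and $0<b_1<b_2$. Let $\omega$ be uniformly distributed either on $[b_1\Omega,b_2\Omega]$ or on the points of $(2\pi/T)\mathbb Z$ in this interval. As $\Omega\to\infty$, the variable $|\omega\widehat u(\omega)|^2/(4N(\Omega))$ converges in law, and with all moments, to a standard exponential variable.
\end{lemma}

\begin{proof}
Write $N=N(\Omega)$. The function $u$ has alternating jumps of size $2$ at the points $s_\nu$, and $[s_{N+1},T]$ is shorter than $1/\Omega$. Hence
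\[
|\omega\widehat u(\omega)|=2\Big|\sum_{\nu\le N}(-1)^\nu e^{\ii\omega x_\nu}\Big|+O(1).
\]
Fix an integer $p\ge1$. Delete the $O(\log N)$ terms with $x_\nu>T/(2p)$ or $x_\nu<N^{3p}/\Omega$, and call the remaining sum $S$. The exponential law is determined by its moments, so it suffices to prove $E|S|^{2p}\sim p!N^p$.

This moment is a sum, over $2p$-tuples of indices, of terms $\pm Ee^{\ii\omega y}$ with
\[
y=x_{\nu_1}+\cdots+x_{\nu_p}-x_{\nu_{p+1}}-\cdots-x_{\nu_{2p}},\qquad |y|\le T/2 .
\]
For both distributions $|Ee^{\ii\omega y}|\le C/(\Omega|y|)$. So tuples with $|y|>N^{2p}/\Omega$ contribute $O(1)$ in total. Tuples whose second half is a permutation of the first contribute $(1+o(1))p!N^p$. We show that only $O(N^{p-1})$ tuples remain. Each of them has $|y|\le N^{-p}\min_mx_{\nu_m}$.

Choose $\ell$ with $2p\mu_2^\ell\le(1-\mu_2)/4$. Sort the indices increasingly, and cut them into clusters wherever two neighbours differ by at least $\ell$. There are $O(1)$ ways to choose the ordered partition into clusters and the index differences inside each cluster. Given these, choose the smallest index $\nu$ of each cluster in turn.

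Call a cluster \emph{free} if it has at least three elements or consists of two equal indices with opposite signs. A free cluster has at most $N$ positions. The signed sum of any other cluster has modulus between $(1-\mu_2)x_\nu$ and $2x_\nu$. For large $N$, the later clusters and $y$ together amount to at most $(1-\mu_2)x_\nu/2$. So the signed sum $Y$ of the earlier clusters satisfies
\[
(1-\mu_2)x_\nu/2\le|Y|\le3x_\nu,
\]
which leaves $O(1)$ choices of $\nu$. Finally, if there are $p$ free clusters, they are all cancelling pairs and the tuple is of permutation type. The remaining tuples therefore have at most $p-1$ free clusters.
\end{proof}

Convergence of the first moment yields, for $k\ge1$,
\begin{equation}\label{tail}
\int_\Omega^\infty\omega^{-2\beta}|\widehat u(\omega)|^2d\omega\sim\frac{4N(\Omega)}{(2\beta+1)\,\Omega^{2\beta+1}} .
\end{equation}
Indeed, on $[\Omega,b\Omega]$ we apply the lemma to intervals of small relative length. Beyond $b\Omega$ we apply it to dyadic intervals and use \eqref{N}. Then we let $b\to\infty$.

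\section{Lower bound for the cost function}\label{lower}

\subsection{Reduction to singular values}
Let $H$ be the operator on $L_2(0,T)$ with kernel $K(s+s')$. Let $D_d$ be its Hilbert--Schmidt distance from the operators of rank at most $d$. By the Schmidt--Eckart--Young theorem, $D_d^2$ is the sum of the squared singular values of $H$ with the $d$ largest omitted.

\begin{lemma}\label{rank}
Every estimator affine in $X_0,\ldots,X_i$ has cost at least $R_\infty$. For every $d$,
\[
R_d\ge R_\infty+\sigma^2D_d^2/T .
\]
\end{lemma}

\begin{proof}
We use the hardest one-dimensional subfamily, as in \cite{IK85}, \cite{D}. Put $\kappa=L/\lambda$ and $\tau=(-1)^jK^{(j)}(0)$. Formula \eqref{parts} with $g=K$, together with \eqref{EL}, gives
\begin{equation}\label{tau}
\tau=\|K\|_2^2+\lambda\|B\|_1=\|K\|_2^2+\sigma^2/\kappa^2=R_\infty/\sigma^2 .
\end{equation}

Let $t_i\ge1/2$ and $hT<1/2$. Define $f_i(t)=\kappa h^\beta K((t_i-t)/h)$ for $t\le t_i$, and continue it by its Taylor polynomial of degree $k$. Then $\pm f_i\in\Sigma$. Write the estimator as
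\[
\widehat f_i=v_i+h^{-j}\delta\sum_{m=0}^iw_i(m)X_{i-m}.
\]
Put $\langle w,w'\rangle_\delta=\delta\sum_mw(m)w'(m)$ and $K_\delta(m)=K(m\delta)$. The mean of the normalized risks at $f_i$ and $-f_i$ is at least $Q(w_i)$, where
\[
Q(w)=\sigma^2\|w\|_\delta^2+\kappa^2\big(\langle w,K_\delta\rangle_\delta-\tau\big)^2 .
\]
This quadratic function has its minimum $\theta_n\sigma^2\tau$ at $w=\theta_nK_\delta$, where
\[
\theta_n=\frac{\kappa^2\tau}{\sigma^2+\kappa^2\|K_\delta\|_\delta^2}.
\]
By \eqref{tau}, $\theta_n\to1$ and
\begin{equation}\label{Q}
Q(w_i)\ge\theta_nR_\infty+\sigma^2\|w_i-\theta_nK_\delta\|_\delta^2 .
\end{equation}
This proves the first assertion.

Now take a tracker with $d$ states. Let $i_0=\lceil n/2\rceil$ and $M=\lceil T/\delta\rceil=o(n)$. The observations $X_{i_0-p'}$ affect $\widehat f_{i_0+p}$, for $p,p'\ge0$, only through $z_{i_0}$. Hence the matrix
\[
\big[\delta w_{i_0+p}(p+p')\big]_{0\le p,p'<M}
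\]
has rank at most $d$. Let $D_{d,n}$ be the Hilbert--Schmidt distance of the matrix $[\delta K_\delta(p+p')]$ from the matrices of rank at most $d$. Then
\[
\frac1M\sum_{p<M}\|w_{i_0+p}-\theta_nK_\delta\|_\delta^2\ge\frac{\theta_n^2D_{d,n}^2}{M\delta}.
\]
The matrix $[\delta K_\delta(p+p')]$ has the nonzero singular values of an integral operator with a step kernel, and these kernels converge in $L_2$ to $K(s+s')$. So $D_{d,n}\to D_d$. It remains to average \eqref{Q} over $i=i_0+p$.
\end{proof}

\subsection{Singular values of $H$}
The operator $V$ with kernel $K(T+s-s')$ has the same singular values as $H$. We work in the basis $\mathsf e_l(s)=T^{-1/2}e^{\ii\omega_ls}$, $\omega_l=2\pi l/T$. For $l\ne0$ and $y\in H^m(0,T)$,
\begin{equation}\label{four}
\langle y,\mathsf e_l\rangle=\frac{\langle y^{(m)},\mathsf e_l\rangle}{(\ii\omega_l)^{m}}
-\sum_{p<m}\frac{y^{(p)}(T)-y^{(p)}(0)}{\sqrt T\,(\ii\omega_l)^{p+1}} .
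\end{equation}

If $k=0$, then $(Vg)''=2T^{-2}g$. By \eqref{four}, $V$ differs by a finite rank operator from a diagonal one with entries $-2(2\pi l)^{-2}$, $l\neq0$. Hence $D_d^2\asymp d^{-3}$, and Lemma \ref{rank} gives the lower bound in (b).

Let $k\ge1$. Then $(Vg)^{(\beta)}=(-1)^k\lambda Ug$, where $U$ has kernel $u(T+s-s')$. Fix $\eps\in(0,1)$ and put $y_l=2|l|/d$. Let $\Pi$ be the orthogonal projection onto the span of those $\mathsf e_l$ with $\eps\le y_l\le1/\eps$. Let $G$ multiply these $\mathsf e_l$ by $(\ii\omega_l)^{-\beta}$ and annihilate the others. By \eqref{four},
\begin{equation}\label{fr}
\operatorname{rank}\big(\Pi V-(-1)^k\lambda GU\big)\le\beta .
\end{equation}

Write $U=U_0-U_1$, where $U_1$ has kernel $u(s-s')$. Then $U_0$ is convolution with the $T$-periodic extension of $u|_{(0,T)}$, so $U_0\mathsf e_l=\widehat u(\omega_l)\mathsf e_l$.

For fixed $s'$, the function $s\mapsto u(s-s')$ has at most $1+N(1/s')$ jumps in $(0,T)$. Its $l$-th Fourier coefficient is therefore at most $C(1+N(1/s'))/|l|$ in modulus. The function $N(1/s')$ is square integrable by \eqref{N}. Thus $\|\Pi U_1\|_{HS}^2=O(1/d)$, and
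\begin{equation}\label{hs}
\|GU_1\|_{HS}=O(d^{-\beta-1/2}).
\end{equation}
This bound contains no logarithm, so it will be of lower order.

By \eqref{fr} and \eqref{hs}, $D_d\ge D'-O(d^{-\beta-1/2})$, where $D'$ is the distance of the diagonal operator $\lambda GU_0$ from the operators of rank at most $d+\beta$. With $r=2\beta+2$, the squared singular values of $\lambda GU_0$ are $A_dZ_ly_l^{-r}$, where
\[
A_d=4\lambda^2N(d)\Big(\frac T{\pi d}\Big)^r,\qquad
Z_l=\frac{|\omega_l\widehat u(\omega_l)|^2}{4N(d)} .
\]
Consequently, for every $\gamma>0$,
\[
\frac{D'^2}{dA_d}\ge\frac1d\sum_{\eps\le y_l\le1/\eps}\min(Z_ly_l^{-r},\gamma)-\frac{d+\beta}d\,\gamma .
\]
Cut $[\eps,1/\eps]$ into short intervals and apply Lemma \ref{clt}. The right side tends to
\[
\int_\eps^{1/\eps}E\min(Zy^{-r},\gamma)\,dy-\gamma .
\]
As $\eps\to0$, this tends to $\frac r{r-1}\gamma^{1-1/r}EZ^{1/r}-\gamma$. For $\gamma=\gamma_k=(EZ^{1/r})^r$ the value is $\gamma_k/(2\beta+1)$. Therefore
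\[
\frac{\sigma^2D_d^2}T\ge(\gamma_k-o(1))\frac{\sigma^2dA_d}{(2\beta+1)T}
=(\gamma_k-o(1))\Lambda N(d)d^{-2\beta-1}.
\]
With Lemma \ref{rank} this is the lower bound in (c). For every $k$, the sequence $D_d$ is nonincreasing and positive for large $d$. So $R_d>R_\infty$ for all $d$.

\section{Explicit construction}\label{upper}

\subsection{A bank of damped oscillators}
Near $0$ the minimizer $B$ is a polynomial. Extend $B$ to $s<0$ as this polynomial times $\chi$. Then $B^{(2\beta)}$ is bounded on $\mathbb R$, and it differs from $(-1)^k\lambda u$ by a compactly supported function of bounded variation. Hence
\begin{equation}\label{Bhat}
|\omega|^{2\beta}|\widehat B(\omega)|\le\lambda|\widehat u(\omega)|+C/|\omega| .
\end{equation}

Fix $\eps\in(0,1/4)$; constants in this section may depend on it. Choose a real even Schwartz function $\phi$ such that $0\le\widehat\phi\le1$, $\widehat\phi=1$ on $[-1+\eps,1-\eps]$, and $\widehat\phi=0$ outside $(-1,1)$. For large $d$ put
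\[
P=T+\eps,\quad \Omega=\frac{\pi(d-\beta)}P,\quad a=\frac{2\beta+2}P\log\Omega,\quad
\phi_\Omega(s)=\Omega\phi(\Omega s).
\]
Let $\Phi=(e^{as}B)*\phi_\Omega$. By the Poisson summation formula,
\begin{equation}\label{B1}
B_1(s):=e^{-as}\sum_{m\in\mathbb Z}\Phi(s-mP)
=\frac1P\sum_{2\pi|l|<\Omega P}\widehat\Phi\Big(\frac{2\pi l}P\Big)e^{(-a+2\pi\ii l/P)s}.
\end{equation}
Define $B_2(s)=B_1(s)+e^{-as}p(s)$, where the polynomial $p$ of degree at most $k$ is chosen so that $B_2\in\mathcal B$. This is an exponential polynomial of order at most $\Omega P/\pi+1+k=d$. By Lemma \ref{real},
\[
R^\circ_d\le R(B_2).
\]

\subsection{Approximation error}
Call a quantity \emph{negligible} if it is $O(\Omega^{-q})$ for every $q$. Put
\[
\zeta(s)=\chi(s)e^{-s},\qquad \psi(s)=\phi_\Omega(s)\zeta(as),\qquad B_0=B*\psi .
\]
The function $\psi$ is supported in $[-1/a,1/a]$, and $\int|s|^m|\psi|\le C_m\Omega^{-m}$ for $m\ge0$. Moreover,
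\[
\widehat\psi(\omega)=\frac1{2\pi}\int\widehat\phi\Big(\frac{\omega-av}\Omega\Big)\widehat\zeta(v)\,dv,
\qquad\frac1{2\pi}\int\widehat\zeta=1 .
\]
Since $\widehat\zeta$ decays rapidly, this has two consequences.
\begin{enumerate}
\item[(A)] $\widehat\psi(\omega)=\widehat\phi(\omega/\Omega)+O(a/\Omega)$ uniformly, so $|\widehat\psi-1|\le1+o(1)$.
\item[(B)] On $|\omega|\le(1-2\eps)\Omega$, the function $\widehat\psi-1$ and each of its derivatives are negligible. In particular, $\int\psi-1$ and $\int s^m\psi$, $m\ge1$, are negligible.
\end{enumerate}

Let $\|\cdot\|$ be the sum of the norms of $H^\beta(0,\infty)$ and $L_1(0,\infty)$. It dominates the uniform norms of the derivatives of order at most $k$. We claim that
\begin{equation}\label{close}
\|B_2-B_0\|=O(\Omega^{-2\beta-1}).
\end{equation}
We have $\Phi=e^{as}B_0+\Psi$, where
\[
\Psi=(e^{as}B)*\big(\phi_\Omega\cdot(1-\chi(a\,\cdot))\big).
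\]
The first factor has fixed compact support and is bounded by a fixed power of $\Omega$. Each derivative of the second is bounded by a negligible multiple of $(1+|s|)^{-2}$. So $\Psi$ contributes to \eqref{B1} a function of negligible norm.

The rest of \eqref{B1} is $\sum_me^{-amP}B_0(s-mP)$. The terms with $m<0$ vanish on $s\ge0$ once $1/a<\eps$. Those with $m\ge1$ have total norm $O(e^{-aP})$. Thus $\|B_1-B_0\|=O(\Omega^{-2\beta-2})$.

Since $B$ is a polynomial near $0$, (B) shows that $B_0^{(l)}(0)-B^{(l)}(0)$ is negligible for $l\le k$. The coefficients of $p$ are therefore $O(a^k\Omega^{-2\beta-2})$, and \eqref{close} follows.

Now put $\Delta=B_2-B$ on $[0,\infty)$. By \eqref{close} it is enough to estimate $B_0-B$. Taylor's formula with a remainder of order $2\beta$, together with (B), gives
\begin{equation}\label{sup}
\|\Delta\|_\infty=O(\Omega^{-2\beta}).
\end{equation}
The bound $|B(s)|\le\lambda(T-s)_+^{2\beta}$ from \eqref{two} gives
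\begin{equation}\label{out}
\int_T^\infty|\Delta|\le C\int|s|^{2\beta+1}|\psi|+O(\Omega^{-2\beta-1})=O(\Omega^{-2\beta-1}).
\end{equation}
Finally, by Plancherel's theorem, (A), (B) and \eqref{Bhat}, up to a negligible term
\[
\|(B_0-B)^{(\beta)}\|_2^2\le\frac{1+o(1)}\pi\int_{(1-2\eps)\Omega}^\infty
\omega^{-2\beta}\Big(\lambda|\widehat u(\omega)|+\frac C\omega\Big)^2d\omega .
\]
For $k=0$ we have $|\omega\widehat u|\le2$, so $\|\Delta'\|_2^2=O(\Omega^{-3})$. For $k\ge1$, \eqref{tail} and \eqref{N} give
\begin{equation}\label{l2}
\|\Delta^{(\beta)}\|_2^2\le(1+o(1))\frac{4\lambda^2N(d)}{\pi(2\beta+1)}\big((1-2\eps)\Omega\big)^{-2\beta-1}.
\end{equation}

\subsection{Cost function}
The initial values $\Delta^{(l)}(0)$, $l\le k$, vanish. So \eqref{EL} gives $\int K\Delta^{(\beta)}=-\lambda\int u\Delta$. Since $\sigma^2\lambda=L^2\|B\|_1$, we obtain the identity
\begin{align*}
R(B_2)-R_\infty={}&\sigma^2\|\Delta^{(\beta)}\|_2^2
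+2\sigma^2\lambda\int_0^\infty\big(|B+\Delta|-|B|-u\Delta\big)\\
&+L^2\big(\|B+\Delta\|_1-\|B\|_1\big)^2 .
\end{align*}
The last term is at most $L^2\|\Delta\|_1^2=O(\Omega^{-4\beta})$, by \eqref{sup} and \eqref{out}.

In the middle term the integrand is at most $2|\Delta|$, and it vanishes where $|B|>|\Delta|$. By \eqref{sup} and Lemma \ref{kernel}(ii), the part of $[0,T]$ where $|B|\le|\Delta|$ has measure $O(1/\Omega)$. Together with \eqref{out}, this bounds the middle term by $O(\Omega^{-2\beta-1})$. Hence
\[
R^\circ_d-R_\infty\le\sigma^2\|\Delta^{(\beta)}\|_2^2+O(d^{-2\beta-1}).
\]
For $k=0$ this is the upper bound in (b). For $k\ge1$, \eqref{l2} gives
\[
\varlimsup_{d\to\infty}\frac{R^\circ_d-R_\infty}{\Lambda N(d)d^{-2\beta-1}}
\le\Big(\frac{T+\eps}{(1-2\eps)T}\Big)^{2\beta+1},
\]
and letting $\eps\to0$ gives the upper bound in (c). In both cases $R_d^\circ\to R_\infty$, which with Lemma \ref{rank} completes (a). Theorem \ref{main} is proved.

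\section{Concluding remark}

Adding states to the filter of \cite{GL} can bring its cost arbitrarily close to the linear minimax constant, but no finite number of states reaches it. Theorem \ref{main} gives the exact order of the remaining gap. Its leading constant is left open: for $k=0$ we determine only the order, and for $k\ge1$ the bounds differ by the factor $\gamma_k$. That factor arises because the lower bound lets a tracker keep any $d$ frequencies at which the spectrum of the kernel is large, while our construction keeps a solid band. Nonlinear estimators are not covered by the lower bound.

\end{document}
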